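\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,geometry,hyperref}

\newcommand{\spara}[1]{\smallskip\noindent{\bf #1}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\done}{\hfill$\blacksquare$}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\begin{document}

\title{Community structure of typical triangle-rich graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Motif-aware clustering rests on the belief that triangles indicate communities. The usual theoretical evidence comes from models in which the communities have been planted. We prove converse results: in almost every graph, the triangle weights alone force the communities. For all $1\ll d\ll n$ we determine the entropy of the $n$-vertex graphs with degrees close to $d$ in which every edge lies in about $\kappa d$ triangles. For $d=\Omega(\log n)$, almost all of them are unions of quasirandom communities, whose sizes and densities solve an explicit finite-dimensional problem. When $\kappa\le 1/2$ there is a sharp transition at $d=\tau_\kappa\log n$. Above it the communities are disjoint. Below it they overlap, and small sets have constant triangle conductance. We also show that a random regular graph, conditioned only on the fraction of edges that the {\sc Tectonic} heuristic keeps, has the community structure of a planted partition. Finally, requiring a high clustering coefficient at every vertex produces near-cliques and not latent geometry.
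\end{abstract}

\section{Introduction}
\label{sec:intro}

This paper starts from one question: {\em if all we know about a graph is its degrees and its triangle counts, should we expect it to have communities?} Tsourakakis, Pachocki and Mitzenmacher \cite{TPM}, and independently Benson, Gleich and Leskovec \cite{BGL}, proposed to cluster a graph after weighting each edge by the number of triangles through it. The heuristic {\sc Tectonic} of \cite{TPM} deletes the edges of low normalized weight and returns the connected components. The method is justified in \cite{TPM} by experiments and by an analysis of the planted partition model, which shows that communities produce large triangle weights.

A user of the method relies on the opposite implication, and that implication fails for individual graphs. For instance, take a triangular lattice on a large torus and replace each vertex by an independent set of size $d/6$. The result is $d$-regular and every edge lies in $d/3$ triangles, yet the triangles come from geometry. The statistical question is which explanation of the triangles accounts for most graphs. We answer it for regular and nearly regular graphs.

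\spara{Contributions.}
\begin{itemize}
\item We count the graphs in which all degrees are about $d$ and all triangle weights are about $\kappa d$. For $d=\Omega(\log n)$ we determine their typical structure up to a vanishing fraction of the edges (Theorem~\ref{thm:main}). They are unions of quasirandom communities.

\item For $\kappa\le1/2$ we find a sharp threshold at logarithmic degree that separates overlapping communities from disjoint ones (Theorem~\ref{thm:threshold}). The same local statistics thus describe a small-set triangle expander on one side, and a graph with an almost perfect clustering on the other. For $\kappa=1/2$ the threshold is $d=\log_2 n$.

\item We prove a converse to the planted partition analysis of \cite{TPM} (Theorem~\ref{thm:tectonic}). Let $d\ge\log^2n$. In almost every $d$-regular graph in which {\sc Tectonic} keeps at least a given fraction of the edges, the kept edges form disjoint quasirandom communities. These have vanishing triangle conductance, while their edge conductance is a positive constant.

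\item We settle the corresponding question for clustering coefficients of vertices (Theorem~\ref{thm:vertex}). In the same range of degrees, this local constraint does not induce the geometry suggested in \cite{Kri} and asked about in \cite{HLM}.
\end{itemize}

\spara{Roadmap.} Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:results} states the results and Section~\ref{sec:foundations} proves them. Section~\ref{sec:conclusion} lists what remains open.

\spara{Notation.} Graphs are simple and logarithms are natural. We write $c_G(u,v)$ for the number of common neighbors of $u$ and $v$, and $t(e)$, $t(v)$ for the numbers of triangles through an edge $e$ and a vertex $v$. A {\em wedge} is a path with two edges. For a set $S$, let $e(S:\bar S)$ and $t(S:\bar S)$ count the edges and the triangles that meet both $S$ and its complement. The edge and triangle conductances of $S$ are
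\[
\phi_2(S)=\frac{e(S:\bar S)}{\sum_{v\in S}\deg(v)},\qquad
\phi_3(S)=\frac{t(S:\bar S)}{\sum_{v\in S}t(v)} .
\]
Thus $\phi_3$ is the conductance with respect to the edge weights $t(e)$.

Throughout, $n\to\infty$, and $d=d(n)$ is an integer with $d\to\infty$ and $d=o(n)$. The parameters $\kappa,\rho\in(0,1)$ are fixed. Error terms are deterministic and uniform over the graphs, vertices and communities under discussion. We write {\em whp} for ``with probability $1-o(1)$''.

\section{Related Work}
\label{sec:related}

\spara{Counting graphs with many triangles.} The closest work is by van der Hoorn, Lippner and Mossel \cite{HLM}, following Collet and Eckmann \cite{CE}. They condition a random $d$-regular graph on its {\em total} number of triangles. For $\log d=o(\log n)$ they find the leading term of the entropy, of order $nd\log(n/d)$, and show that the triangles collect in near-cliques on $d+o(d)$ vertices. Their motivating question is whether local triangle constraints can induce geometry. We impose constraints at individual edges and vertices. For edge constraints, the structure is decided by terms of order $nd$ and $n\log n$, which lie within the error bounds of \cite{HLM}. Sparse Erd\H{o}s--R\'enyi graphs conditioned on triangles are studied in \cite{CHH}, and dense graphs in \cite{CV,NRS}. The emergence of clusters in simulations of triangle-biased ensembles was reported in \cite{FFPG}.

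\spara{Clustering and geometry.} Krioukov \cite{Kri} argued, from an approximate solution of a variational problem, that fixing the expected degree and expected triangle count of every vertex leads to random geometric graphs on the line. Particular models with clustering and no geometry are known, e.g., \cite{CHG}. Our results concern the uniform distribution on all graphs that satisfy hard constraints.

\spara{Worst-case structure.} Gupta, Roughgarden and Seshadhri \cite{GRS} show that in every triangle-dense graph a constant fraction of the triangles lie in disjoint dense clusters; see also \cite{BBS}. Chapman, Linial and Peled \cite{CLP} study regular graphs whose edges all have the same triangle weight, and construct expanders of this kind, some of them from overlapping cliques.

\spara{Community models.} Unions of dense random blocks have been proposed as network models, with disjoint blocks in \cite{SKP} and with overlapping blocks in \cite{YL,PV}. There the blocks are an assumption, whereas we derive them.

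\spara{Techniques.} Splitting a vertex into {\em personas}, one for each cluster of its neighborhood, is the ego-splitting idea of Epasto, Lattanzi and Paes Leme \cite{ELP}. Describing a structure approximately through a small random set of neighborhoods is in the spirit of Sapozhenko's method \cite{Sap}. We combine these ideas with Shearer's inequality \cite{CGFS}. Lemma~\ref{lem:active} sharpens the observation of \cite{HLM} that edges in triangles are cheap to describe.

\section{Results}
\label{sec:results}

\begin{definition}[Community]
Let $a$ and $p\le1$ lie between positive constants. A graph $H$ is an {\em $(a,p)$-community} if it has $(a/p+o(1))d$ vertices, all its degrees are $(a+o(1))d$, and all but $o(d^2)$ pairs of vertices have $(ap+o(1))d$ common neighbors in $H$. We call $a$ its {\em share} and $p$ its {\em density}.
\end{definition}

This is one of the equivalent forms of quasirandomness of Chung, Graham and Wilson \cite{CGW}. In particular, any two disjoint vertex sets $A,A'$ of $H$ are joined by $p|A||A'|+o(d^2)$ edges. The entropy per edge of a random graph of density $1/s$ is
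\[
g(s)=s\log s-(s-1)\log(s-1)\qquad(s\ge1).
\]
This function is strictly increasing and strictly concave on $[1,\infty)$. We put $g(s)=0$ for $s\le1$.

\subsection{Uniform triangle weights}

Let $\eta=\eta(n)\to0$ with $\eta/(d^{-1/3}+d/n)\to\infty$. Let $\cE$ be the set of graphs on $[n]$ such that
\[
|\deg(v)-d|\le\eta d\ \text{ for every vertex }v,\qquad
|t(e)-\kappa d|\le\eta d\ \text{ for every edge }e .
\]
A {\em profile} is a vector $\ba=(a_1,\dots,a_j)$, of any length $j\ge1$, with $a_i\ge\kappa$ and $\sum_ia_i=1$. Define
\[
\beta=\frac{\log n}{d},\qquad
\Phi_\beta(\ba)=j\beta+\frac12\sum_{i=1}^j a_i\,g(a_i/\kappa),\qquad
\Phi^*_\beta=\max_{\ba}\Phi_\beta(\ba).
\]
The two terms of $\Phi_\beta$ compete. A vertex gains entropy $\log n$ for each community it chooses to join. But a community that gets a smaller share of its edges must be denser in order to supply the triangles, and so it has less entropy per edge.

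\begin{theorem}
\label{thm:main}
(i) $\log|\cE|=(1+o(1))\,nd\,\Phi^*_\beta$.

(ii) Suppose that $\beta\to\beta_0\in[0,\infty)$, and let $G$ be uniform in $\cE$. Whp $G$ contains edge-disjoint communities that cover all but $o(nd)$ of its edges, where a community of share $a$ has density $\kappa/a$. For all but $o(n)$ vertices $v$, the shares of the communities containing $v$ form a maximizer of $\Phi_{\beta_0}$, up to an error $o(1)$.
\end{theorem}

For $\kappa>1/2$ the only profile is $(1)$. For $\kappa\le1/2$ define
\[
\tau_\kappa=\max_{\ba:\ j\ge2}\ \frac{2(j-1)}{g(1/\kappa)-\sum_ia_i\,g(a_i/\kappa)}\ \in(0,\infty).
\]
The profile $(1)$ is the unique maximizer when $\beta<1/\tau_\kappa$, and it is not a maximizer when $\beta>1/\tau_\kappa$.

\begin{theorem}
\label{thm:threshold}
Fix $\kappa\le1/2$ and $\epsilon\in(0,1)$, and let $G$ be uniform in $\cE$.

(i) If $d\ge(\tau_\kappa+\epsilon)\log n$, then whp all but $o(n)$ vertices are covered by vertex-disjoint $(1,\kappa)$-communities, each of triangle conductance $o(1)$.

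(ii) If $d\le(\tau_\kappa-\epsilon)\log n$, then whp there is a set $U$ of at most $\epsilon n$ vertices such that every nonempty $S\subseteq[n]\setminus U$ with $|S|\le n^{1-\epsilon}$ has $\phi_3(S)\ge\kappa/6$.
\end{theorem}

For example, let $\kappa=1/2$ and $d\sim\gamma\log_2n$. The profiles are $(1)$ and $(\frac12,\frac12)$, and $\tau_{1/2}=1/\log2$. If $\gamma>1$, the typical graph is close to a disjoint union of quasirandom graphs of density $1/2$ on $2d$ vertices. If $0<\gamma<1$, almost every vertex lies in two near-cliques of size $d/2$, as in a line graph.

\subsection{Planted partitions from {\sc Tectonic}}

With threshold $\theta$, {\sc Tectonic} keeps the edge $uv$ if $t(uv)\ge\theta(\deg(u)+\deg(v))$. In a $d$-regular graph this means $t(uv)\ge\kappa d$, where $\kappa=2\theta$. We call such edges {\em heavy}. For $nd$ even, let $\cT$ be the set of $d$-regular graphs on $[n]$ in which at least a fraction $\rho$ of the edges are heavy. Put
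\[
\psi(\alpha)=-\frac{(1-\alpha)\log(1-\alpha)}{\alpha}=1-\sum_{i\ge1}\frac{\alpha^i}{i(i+1)},\qquad
F(\alpha)=\frac12\,g(\alpha/\kappa)+\psi(\alpha).
\]
The function $F$ is strictly concave on $[\kappa,1]$, with derivative $+\infty$ at $\kappa$ and $-\infty$ at $1$. So it has a unique maximizer $a_\kappa$ there, and $\kappa<a_\kappa<1$.

\begin{theorem}
\label{thm:tectonic}
Let $d\ge\log^2n$ and $a=\max(\rho,a_\kappa)$. Then
\[
\log|\cT|=nd\left(\frac{1-\rho}{2}\log\frac{\ee(1-\rho)n}{d}+\rho F(a)+o(1)\right).
\]
Whp a uniform $G\in\cT$ contains vertex-disjoint $(a,\kappa/a)$-communities such that:
\begin{enumerate}
\item[(i)] they cover $(\rho/a+o(1))n$ vertices, and their edges are the heavy edges, up to $o(nd)$ exceptions;
\item[(ii)] each has $\phi_2=1-a+o(1)$ and $\phi_3=o(1)$;
\item[(iii)] the community of a covered vertex $v$ is, up to $o(d)$ vertices, the set of vertices that have at least $\kappa d/2$ common neighbors with $v$ in the graph of heavy edges.
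\end{enumerate}
\end{theorem}

For $\rho\ge a_\kappa$ the communities cover almost all vertices, as in a planted partition. For $\rho<a_\kappa$ their size and density no longer depend on $\rho$, and a constant fraction of the vertices belong to none of them. The value $\theta=0.06$ recommended in \cite{TPM} gives $a_\kappa\approx0.62$.

\subsection{Clustering coefficients}

For $nd$ even, let $\cV$ be the set of $d$-regular graphs on $[n]$ in which every vertex has clustering coefficient at least $\kappa$, that is, $t(v)\ge\kappa\binom d2$.

\begin{theorem}
\label{thm:vertex}
Let $d\ge\log^2n$. Then $\log|\cV|=(1-\sqrt\kappa+o(1))\frac{nd}{2}\log\frac nd$. Whp, all but $o(n)$ vertices of a uniform $G\in\cV$ are covered by vertex-disjoint $(\sqrt\kappa,1)$-communities, each with $\phi_2=1-\sqrt\kappa+o(1)$ and $\phi_3=o(1)$.
\end{theorem}

\section{Theoretical Foundations}
\label{sec:foundations}

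\subsection{Preliminaries}

\spara{Counting.} We count graphs by describing them item by item. An item has {\em cost} $K$ if it can take at most $\ee^K$ values, given the earlier items. We use the entropy bound $\binom r\ell\le\exp(\ell\, g(r/\ell))$. Its exponent is a continuous function of $(r,\ell)\in[0,\infty)^2$, homogeneous of degree one.

\begin{theorem}[Shearer's inequality \cite{CGFS}]
\label{thm:shearer}
Let $\mathcal F$ be a family of subsets of a finite set $T$. If every element of $T$ lies in at least $k$ of the sets $P_1,\dots,P_r$, then $|\mathcal F|^k\le\prod_i|\{A\cap P_i:A\in\mathcal F\}|$.
\end{theorem}

\spara{Samples.} Put $q=d^{-2/3}$ and $\xi=d^{-1/10}$. A {\em sample} is a set $Z\subseteq[n]$ that contains each vertex independently with probability $q$. Since $qn\to\infty$, we have $|Z|\le2qn$ whp. A probability is {\em negligible} if it is smaller than every fixed power of $1/d$. For a set $A$ with $|A|\le2d$, the Chernoff bound gives
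\begin{equation}
\label{eq:chernoff}
\Pr\Big[\big||A\cap Z|/q-|A|\big|>\xi d\Big]\le2\exp(-\xi^2qd/6),
\end{equation}
which is negligible. So is the probability that $Z$ misses a given set of size at least $\xi d/4$.

\spara{Random blocks.} Fix $p\in(0,1]$. A graph on $m$ vertices is {\em $p$-typical} if all its degrees are within $m^{2/3}$ of $pm$, and all its numbers of common neighbors are within $m^{2/3}$ of $p^2m$. By the Chernoff bound, $G(m,p)$ is $p$-typical with probability tending to $1$. Each $p$-typical graph has $pm^2/2+o(m^2)$ edges, which bounds its probability under $G(m,p)$. Hence the number of $p$-typical graphs is at least
\begin{equation}
\label{eq:typical}
\exp\Big(\frac{pm^2}{2}\,g(1/p)-o(m^2)\Big).
\end{equation}

\spara{Completions.} Let $r_1,\dots,r_n\in\{0,\dots,r\}$ have even sum $M$. By the pairing model, at most $(M-1)!!/\prod_vr_v!$ graphs have these degrees. McKay's formula \cite[Theorem 4.6]{McK} implies the following converse. If $Y$ is a graph of maximum degree $\Delta$ and $r(r+\Delta)=o(M)$, then the number of graphs with these degrees and no edge in $Y$ is $\exp(O(r(r+\Delta)))\,(M-1)!!/\prod_vr_v!$.

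Now let $X$ be a graph on $[n]$ with degrees $\omega_vd\le d$, and suppose that $M=nd-2|E(X)|$ is even and $M=\Omega(nd)$. By the above and Stirling's formula, the number of $d$-regular graphs containing $X$ is
\begin{equation}
\label{eq:completion}
\exp\Big(\frac M2\log\frac{\ee M}{d^2}+d\sum_v\omega_v\psi(\omega_v)+o(nd)\Big).
\end{equation}
The same estimate holds if the new edges must avoid a given graph of maximum degree $O(d)$.

\subsection{From common neighbors to communities}

All our structure theorems end with the following deterministic lemma. It is a version of the codegree criterion of \cite{CGW} for graphs whose order is much larger than their degree.

\begin{lemma}
\label{lem:rigid}
Let $X$ be a graph with $O(n)$ vertices and maximum degree at most $2d$, and let $\lambda\to0$. Call a pair of distinct vertices {\em regular} if $|c_X(x,y)-\kappa d|\le\lambda d$, and call a wedge regular if its two ends form a regular pair. Suppose that all but $o(nd)$ edges and all but $o(nd^2)$ wedges are regular.

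Then there are disjoint sets $B_i$ such that each $X[B_i]$ is an $(a_i,\kappa/a_i)$-community for some $a_i\in[\kappa,2]$, and these communities cover all but $o(nd)$ edges. Moreover, every $y\in B_i$ has $o(d)$ neighbors outside $B_i$, and $B_i$ differs in $o(d)$ vertices from $\{w:c_X(y,w)\ge\kappa d/2\}$.
\end{lemma}

\subsection*{Proof of Lemma~\ref{lem:rigid}}

Let $T_x$ be the set of vertices that form a regular pair with $x$. Counting the wedges with end $x$ gives $|T_x|=O(\deg(x))$. Let $\epsilon\to0$ sufficiently slowly. Call $x$ {\em good} if $\deg(x)\ge\kappa d/2$ and $x$ lies in at most $\epsilon d$ irregular edges and at most $\epsilon d^2$ irregular wedges. A vertex of degree below $\kappa d/2$ has only irregular edges. Hence the vertices that are not good have total degree $o(nd)$.

\smallskip\noindent\underline{Claim: if $x,y$ are good and $y\in T_x$, then $|T_x\triangle T_y|=o(d)$ and $\deg(y)=\deg(x)+o(d)$.}

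\smallskip
For a set $A$ let $f_A=|A|^{-1}\sum_{u\in A}\one_{N(u)}$, and write $f_x=f_{N(x)}$. The inner product $\langle f_A,f_{A'}\rangle$ is the average of $c_X(u,u')$ over $A\times A'$. If $x$ is good and $A,A'\subseteq N(x)$ have size at least $\kappa d/2$, this average is $\kappa d+o(d)$. For every such $A$ we therefore have
\begin{equation}
\label{eq:fA}
\|f_x\|^2=\kappa d+o(d),\qquad \|f_A-f_x\|^2=o(d).
\end{equation}
Put $p_x=\kappa d/\deg(x)\in[\kappa/2,2]$. The entries $f_x(w)=c_X(x,w)/\deg(x)$ equal $p_x+o(1)$ on $T_x$. Outside $T_x$ they are at most $1$ and sum to $o(d)$, because $x$ is good. Together with \eqref{eq:fA} this gives
\begin{equation}
\label{eq:Tx}
\|f_x-p_x\one_{T_x}\|^2=o(d),\qquad |T_x|=\frac{\deg(x)^2}{\kappa d}+o(d).
\end{equation}
Apply \eqref{eq:fA} at both $x$ and $y$ with $A=N(x)\cap N(y)$. By \eqref{eq:Tx},
\[
p_x^2|T_x\setminus T_y|+p_y^2|T_y\setminus T_x|+(p_x-p_y)^2|T_x\cap T_y|=\|p_x\one_{T_x}-p_y\one_{T_y}\|^2=o(d).
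\]
Since $|T_x|=\Theta(d)$, the claim follows.

\smallskip\noindent\underline{The communities.} Call a good vertex $x$ a {\em center} if all but $\epsilon d$ vertices of $T_x$ are good, and let $B_x$ be the set of good vertices in $T_x$. A vertex $y$ lies in $|T_y|=O(\deg(y))$ of the sets $T_x$, so all but $o(n)$ good vertices are centers. Choose a maximal collection of centers whose sets $B_x$ are pairwise disjoint.

Let $B=B_x$ be a chosen set and let $y\in B$. By the claim, $|T_y\triangle B|=o(d)$ and $\deg(y)=\deg(x)+o(d)$. As $y$ is good, only $o(d)$ vertices $w\notin T_y$ are adjacent to $y$ or satisfy $c_X(y,w)\ge\kappa d/2$. This proves the last sentence of the lemma. It also shows that all but $o(d^2)$ pairs in $B$ have $\kappa d+o(d)$ common neighbors inside $B$. By \eqref{eq:Tx}, $X[B]$ is an $(a,\kappa/a)$-community with $a=\max(\kappa,\deg(x)/d)$.

\smallskip\noindent\underline{Coverage.} Let $x'$ be a center that lies in no chosen set. By maximality, $B_{x'}$ meets a chosen set $B$. Applying the claim through a vertex of $B_{x'}\cap B$ gives $|T_{x'}\triangle B|=o(d)$, so $x'$ has $\Omega(d)$ neighbors in $B$. Only $o(nd)$ edges leave the chosen sets, so there are $o(n)$ such centers. Thus the vertices outside the chosen sets have total degree $o(nd)$. \done

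\subsection{Personas}
\label{sec:personas}

Put $W=nd+n\log n$, and note that $nd\,\Phi^*_\beta=\Theta(W)$. We first split each neighborhood into parts that have few edges between them and that stay connected under sampling.

\begin{lemma}
\label{lem:split}
For every $G\in\cE$ there are a set $Z_0$ with $|Z_0|\le2qn$, a set of at most $n/d^2$ {\em bad} vertices, and a partition of each $N(v)$ into $j(v)$ parts, with the following properties.
\begin{enumerate}
\item[(a)] Every part has size at least $(\kappa-o(1))d$.
\item[(b)] For every $v$, only $O(\xi d^2)$ edges join different parts of $N(v)$.
\item[(c)] Let $v$ be a vertex that is not bad. Then $|N(v)\cap Z_0|\le2qd$. If $Z_1$ is a sample and $Z=Z_0\cup Z_1$, then with all but negligible probability, for every part $C$ of $N(v)$ the set $C\cap Z$ lies in one component of $G[N(v)\cap Z]$.
\end{enumerate}
\end{lemma}

\subsection*{Proof of Lemma~\ref{lem:split}}

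Let $Z_0$ be a sample. Call $v$ bad unless $|N(v)\cap Z_0|\le2qd$ and every $u\in N(v)$ has at least $\kappa qd/2$ neighbors in $N(v)\cap Z_0$. By \eqref{eq:chernoff} each vertex is bad with negligible probability, so we can fix $Z_0$ as required. For a bad vertex we use a single part.

Suppose that $v$ is not bad. Then $G[N(v)\cap Z_0]$ has at most $4/\kappa$ components $K_i$. Let $P_i$ be the set of vertices in $N(v)$ with a neighbor in $K_i$. These sets cover $N(v)$, and each has size at least $(\kappa-\eta)d$. Join $i$ and $i'$ if $P_i\times P_{i'}$ contains at least $\xi d^2$ adjacent pairs. For each component of this auxiliary graph take the union of its sets $P_i$, and call the unions $U_1,\dots,U_{j(v)}$.

There are $O(\xi d^2)$ adjacent pairs $(u,w)$ that lie in $U_l\times U_{l'}$ for some $l\ne l'$. A vertex that belongs to two of the unions is the first entry of at least $(\kappa-\eta)d$ such pairs, so there are $O(\xi d)$ such vertices. Leave each of them in just one of its unions. The resulting partition satisfies (a) and (b).

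If $i$ and $i'$ are joined, then at least $\xi d/4$ vertices of $P_i$ have at least $\xi d/4$ neighbors each in $P_{i'}$. With all but negligible probability, $Z_1$ meets this set of vertices and each of these neighbor sets. Then $K_i$ and $K_{i'}$ are connected in $G[N(v)\cap Z]$. Every vertex of $P_i$ has a neighbor in $K_i$, so (c) follows. \done

\medskip
\spara{The persona graph.} Fix the objects of Lemma~\ref{lem:split} for each $G\in\cE$. A {\em persona} of $v$ is a pair $x=(v,C)$, where $C$ is a part of $N(v)$. Put $a_x=|C|/d$. By (a), $j(v)\kappa\le1$ for large $n$, and the numbers $a_x$ at $v$ are within $o(1)$ of a profile $\ba_v$ of length $j(v)$.

The graph $X$ has the personas as its vertices, and it has one edge for each edge $uv$ of $G$. This edge joins the persona of $u$ whose part contains $v$ to the persona of $v$ whose part contains $u$. So the neighbors of $(v,C)$ are personas of distinct vertices, one for each vertex of $C$.

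A triangle of $G$ {\em lifts} to a triangle of $X$ unless, at one of its vertices, the other two lie in different parts. By (b), only $O(\xi nd^2)$ triangles do not lift. Put $\zeta=\eta+\sqrt\xi$, and call an edge $xy$ of $X$ {\em sound} if $|c_X(x,y)-\kappa d|\le\zeta d$. By Markov's inequality, all but $O(\sqrt\xi\,nd)$ edges are sound.

Call a pair of personas {\em regular} if $|c_X(x,y)-\kappa d|\le(\zeta+2\xi)d$. Let $r_x$ be the number of regular pairs among the neighbors of $x$, and define
\[
s_x=\frac{r_x}{\kappa a_xd^2/2}\le\frac{a_x}{\kappa},\qquad
\Ent(G)=\sum_{x}\Big(\log n+\frac d2\,a_x\,g(s_x)\Big).
\]

An edge $uw$ of $G[N(v)]$ is {\em stray at $v$} if the triangle $uvw$ does not lift, or if the edge of $X$ given by $uw$ is not sound. Let $\sigma(v)$ count these edges. Then $\sum_v\sigma(v)=o(nd^2)$. Any other edge of $G[N(v)]$ lies inside one part $C$, and gives a sound edge between two neighbors of $x=(v,C)$. Let $\ell_x$ be the number of such edges inside $C$. Sound edges are regular, and we can sum $t(uv)$ over $u\in C$, so
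\begin{equation}
\label{eq:ell}
r_x\ge\ell_x=\kappa a_xd^2/2+O(\eta d^2+\sigma(v)).
\end{equation}
In particular, $s_x\ge1-o(1)$ for all but $o(n)$ personas.

Given a family of disjoint vertex sets, call $v$ {\em attached} if it lies in one of them and has at least $(1-\kappa/2)d$ neighbors in it. Call $G$ {\em $\epsilon$-clustered} if, for some family of disjoint sets of size at most $n^{1-\epsilon}$, at least $\epsilon n/3$ vertices with $j(v)\ge2$ are attached. The next lemma is the main step of the paper.

\begin{lemma}
\label{lem:count}
Uniformly in $R$, at most $\exp(R+o(W))$ graphs $G\in\cE$ have $\Ent(G)\le R$. For fixed $\epsilon>0$, at most $\exp(R-\frac13\epsilon^2n\log n+o(W))$ of them are $\epsilon$-clustered.
\end{lemma}

\subsection*{Proof of Lemma~\ref{lem:count}}

We describe the neighborhoods of a sample at a cost of $\log n$ per persona. Shearer's inequality, applied to these neighborhoods, then accounts for the remaining edges. Define
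\[
H(v)=\log\binom{2d^2}{\sigma(v)}+\sum_{x=(v,C)}\log\binom{r_x}{\ell_x}=O(d^2).
\]
For all but $o(n)$ vertices we have $\sigma(v)=o(d^2)$. So \eqref{eq:ell} and the entropy bound give
\begin{equation}
\label{eq:H}
\sum_vH(v)\le\frac{\kappa d^2}{2}\sum_xa_x\,g(s_x)+o(nd^2).
\end{equation}

\smallskip\noindent\underline{Step 1: the sample.} Let $Z_1$ be a sample and $Z=Z_0\cup Z_1$. Call $v$ {\em fine} if it is not bad, the event in Lemma~\ref{lem:split}(c) holds, $|N(v)\cap Z_1|\le2qd$, and $Z_1$ meets every part of $N(v)$. For personas $x\ne y$, let $\hat c(x,y)$ be $1/q$ times the number of their common neighbors that are personas of vertices in $Z_1$. Put $k=\lceil(\kappa-\eta-\xi)qd\rceil$. Whp all of the following hold.
\begin{enumerate}
\item[(S1)] $|Z_1|\le2qn$, and all but $2n/d^2$ vertices are fine.
\item[(S2)] $|\hat c(x,y)-c_X(x,y)|\le\xi d$ for all but $n/d^2$ pairs of personas.
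\item[(S3)] For all but $n/d^2$ edges $uv$ of $G$, we have $|N(u)\cap N(v)\cap Z_1|\ge k$.
\item[(S4)] $\sum_{z\in Z_1}H(z)\le q\sum_vH(v)+o(qnd^2)$.
\end{enumerate}
The first three follow from Lemma~\ref{lem:split}, \eqref{eq:chernoff} and Markov's inequality. For (S2), note that only $O(nd^2)$ pairs have a common neighbor, and that the common neighbors of a pair belong to distinct vertices. Property (S4) follows from Chebyshev's inequality. Fix such a set $Z_1$ for each $G$.

\smallskip\noindent\underline{Step 2: the record.} Let $J=\sum_vj(v)$, and number the parts at each vertex. We record the following items.
\begin{enumerate}
\item The numbers $j(v)$, the sets $Z_0$ and $Z_1$, the vertices that are not fine together with their neighborhoods, and the graph $G[Z]$. This graph has $O(q^2nd+n/d)=o(n)$ edges. The cost is $o(n\log n)$.
\item For each part $C$ at a fine vertex, one {\em root} in $C\cap Z_1$. The cost is at most $J\log n$.
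\item For each fine $v$, the set $N(v)\cap Z$. It has at most $4qd$ elements. By Lemma~\ref{lem:split}(c) we can list them, starting from the roots, so that each new element is adjacent in $G[Z]$ to an earlier one. Since $G[Z]$ is known, each element costs $O(\log d)$. The total is $O(nqd\log d)=o(nd)$.
\item All edges that meet $Z_1$ are now known. For each of them we record the two personas that it joins, at total cost $O(nqd)$. This determines $\hat c$.
\item The exceptional pairs in (S2) with their true values of $c_X$, and the exceptional edges in (S3). The cost is $o(n\log n)$. We correct $\hat c$ on these pairs, so that $|\hat c-c_X|\le\xi d$ everywhere.
\item For each $z\in Z_1$, the number $\sigma(z)$ and the numbers $\ell_x$ of its personas. The cost is $o(n)$.
\end{enumerate}
For a given $J$ there are thus at most $\exp(J\log n+o(W))$ records.

\smallskip\noindent\underline{Step 3: graphs with the same record as $G$.} Let $x=(z,C)$ with $z\in Z_1$. The record gives $C$ and the neighbors of $x$ in $X$. Each of the $\ell_x$ edges inside $C$ that are not stray corresponds to a pair of neighbors of $x$ with $|\hat c-\kappa d|\le(\zeta+\xi)d$. The set of all such pairs is determined by the record. They are regular in the persona graph of $G$, so there are at most $r_x$ of them. Also $N(z)$ contains at most $2d^2$ pairs. Hence the record leaves at most $\ee^{H(z)}$ possibilities for the graph induced on $N(z)$.

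Let $T$ be the set of vertex pairs with at least $k$ common neighbors in $Z_1$. The record determines $T$ and the edges outside $T$. Every pair in $T$ lies inside at least $k$ of the sets $N(z)$, $z\in Z_1$. By Theorem~\ref{thm:shearer}, (S4) and \eqref{eq:H}, the logarithm of the number of graphs with this record is at most
\[
\frac1k\sum_{z\in Z_1}H(z)\le\frac d2\sum_xa_x\,g(s_x)+o(nd)=\Ent(G)-J\log n+o(nd).
\]
Summing over the records of graphs with $\Ent(G)\le R$, and over the $O(n)$ values of $J$, proves the first assertion.

\smallskip\noindent\underline{Step 4: clustered graphs.} Fix a family of sets which shows that $G$ is $\epsilon$-clustered. If $v$ is attached, then each part of $N(v)$ has at least $\kappa d/3$ vertices in the set containing $v$. For attached $v$, add to the definition of a fine vertex that $Z_1$ meets each of these intersections, and choose the roots in them. Property (S1) still holds whp.

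In item 1, record also which vertices are attached, and which set, if any, contains each vertex of $Z_1$. This costs $o(n\log n)$. Once the first root of a fine attached vertex is known, each of its other roots has at most $n^{1-\epsilon}$ possible values. So the cost of item 2 drops by at least $(\epsilon n/3-o(n))\,\epsilon\log n$. \done

\subsection*{Proof of Theorem~\ref{thm:main}}

\noindent\underline{Lower bound.} We show that
\begin{equation}
\label{eq:lower}
\log|\cE|\ge nd\,\Phi^*_\beta-o(W).
\end{equation}
Among the profiles of a given length, the maximizers of $\Phi_\beta$ do not depend on $\beta$. So it suffices to prove $\log|\cE|\ge nd\,\Phi_\beta(\ba)-o(W)$ for each fixed profile $\ba=(a_1,\dots,a_j)$. When $d\ge\log^2n$ we only need $\ba=(1)$, because then $\Phi^*_\beta=\Phi_\beta((1))$ for large $n$.

Put $p_i=\kappa/a_i$ and $m_i=a_id/p_i$. For each $i\le j$, take an ordered partition of $[n]$ into $\lfloor n/m_i\rfloor$ {\em blocks} of prescribed, nearly equal sizes $m_i+O(1+d^2/n)$. There are $\exp(jn\log n-O(n\log d))$ ways to choose the $j$ partitions. We require that no two blocks share three vertices. This is automatic if $j=1$, and it excludes a fraction $O(d^4/n)=o(1)$ of the choices if $d<\log^2n$.

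Place a $p_i$-typical graph on each block of the $i$-th partition. By \eqref{eq:typical}, the total number of choices is at least $\exp(nd\,\Phi_\beta(\ba)-o(W))$. Let $G$ be the union of these graphs, with all pairs that lie in two blocks removed. Each vertex lies in at most $j^2$ such pairs.

An edge $uv$ of $G$ lies in exactly one block. A common neighbor of $u$ and $v$ that does not come from the graph on this block lies in two distinct blocks, one containing $u$ and one containing $v$. There are at most $2j^2$ such vertices. So the degrees and triangle weights of $G$ are within $O(d^{2/3}+d^2/n)$ of $d$ and $\kappa d$, respectively, and $G\in\cE$.

It remains to bound how often a given $G$ arises. Each block lies within distance two in $G$ of any of its vertices. So, given $G$, a block can be described at cost $\log n+O(d\log d)$. There are $O(n/d)$ blocks, and the status of the removed pairs costs $O(n)$. The total is $o(W)$, which proves \eqref{eq:lower}.

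\smallskip\noindent\underline{Upper bound.} Since $g$ is continuous, every $G\in\cE$ satisfies
\begin{equation}
\label{eq:deficit}
\Ent(G)=nd\,\Phi^*_\beta-d\sum_v\big(\Phi^*_\beta-\Phi_\beta(\ba_v)\big)-\frac d2\sum_xa_x\big(g(a_x/\kappa)-g(s_x)\big)+o(nd).
\end{equation}
All terms of both sums are nonnegative. So Lemma~\ref{lem:count} and \eqref{eq:lower} prove (i). They also show that a uniform $G\in\cE$ satisfies
\begin{equation}
\label{eq:full}
\Ent(G)\ge nd\,\Phi^*_\beta-o(W)\qquad\text{whp}.
\end{equation}

\smallskip\noindent\underline{Structure.} Let $\beta\to\beta_0<\infty$, so that $W=O(nd)$. By \eqref{eq:full}, both sums in \eqref{eq:deficit} are $o(n)$ whp. The set of profiles is compact, so the first sum shows that $\ba_v$ is within $o(1)$ of a maximizer of $\Phi_{\beta_0}$ for all but $o(n)$ vertices.

Recall that $s_x\ge1-o(1)$ for all but $o(n)$ personas, and that $g$ is strictly increasing on $[1,\infty)$. So the second sum shows that $s_x=a_x/\kappa-o(1)$ for all but $o(n)$ personas. In other words, all but $o(nd^2)$ wedges of $X$ are regular. All but $o(nd)$ edges are sound and hence regular. Lemma~\ref{lem:rigid} now gives disjoint communities in $X$. They contain all but $o(n)$ personas, since every persona has degree $\Omega(d)$, and the community of $x$ has share $a_x+o(1)$.

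Finally, no community contains two personas $x,x'$ of the same vertex $v$. Otherwise their neighborhoods in the community would be disjoint sets of size $\Omega(d)$, joined by $\Omega(d^2)$ edges by quasirandomness. These would be edges of $G$ between different parts of $N(v)$, contrary to Lemma~\ref{lem:split}(b). Hence the communities of $X$ project to isomorphic, edge-disjoint subgraphs of $G$. This proves (ii). \done

\subsection*{Proof of Theorem~\ref{thm:threshold}}

All triangle weights in $G\in\cE$ are equal up to a factor $1+o(1)$. So $\phi_3(S)=(1+o(1))\phi_2(S)$ for every nonempty $S$.

(i) By passing to subsequences we may assume that $\beta\to\beta_0<1/\tau_\kappa$. Then $(1)$ is the unique maximizer. Apply Theorem~\ref{thm:main}(ii) and keep the communities of share $1+o(1)$, which cover all but $o(n)$ vertices. Such a community contains all but $o(d)$ of the edges at each of its vertices. So these communities are vertex-disjoint and have conductance $o(1)$.

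(ii) Now $W=O(n\log n)$. Comparing with a profile that attains $\tau_\kappa$ gives
\[
\Phi^*_\beta-\Phi_\beta((1))\ge\beta-1/\tau_\kappa\ge\epsilon\beta/\tau_\kappa .
\]
So each vertex with $j(v)=1$ lowers \eqref{eq:deficit} by $\Omega(\log n)$. By \eqref{eq:full}, whp there are only $o(n)$ such vertices. By the second part of Lemma~\ref{lem:count}, together with \eqref{eq:lower} and \eqref{eq:deficit}, whp $G$ is not $\epsilon$-clustered.

Take a maximal family of disjoint nonempty sets $S$ with $|S|\le n^{1-\epsilon}$ and $\phi_2(S)<\kappa/5$, and let $U$ be their union. A vertex of $S$ that is not attached has more than $(\kappa/2-\eta)d$ neighbors outside $S$. So at least half of the vertices of each set are attached. If $|U|>\epsilon n$, then $G$ would be $\epsilon$-clustered. Hence $|U|\le\epsilon n$. By maximality, every nonempty $S\subseteq[n]\setminus U$ of size at most $n^{1-\epsilon}$ has $\phi_2(S)\ge\kappa/5$, and so $\phi_3(S)\ge\kappa/6$. \done

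\subsection{Graphs with light edges}

Assume from now on that $d\ge\log^2n$. Graphs in $\cT$ and $\cV$ may have many edges that lie in few triangles. Put $\delta=\max(4\xi,(\log(n/d))^{-1/2})=o(1)$, and call an edge {\em active} if $t(e)\ge\delta d$. In a $d$-regular graph, only $o(nd^2)$ triangles contain an edge that is not active.

\begin{lemma}
\label{lem:active}
(a) There is a family of $\ee^{o(nd)}$ functions on pairs of vertices with the following property. Every graph $G$ on $[n]$ of maximum degree at most $d$ has a {\em sketch} $\hat c_G$ in the family such that $|\hat c_G-c_G|\le\xi d$ on all pairs.

(b) Uniformly in $\mu\in[0,1]$, the number of $d$-regular graphs with at least $\mu nd/2$ active edges is at most $\exp\big((1-\mu+o(1))\frac{nd}2\log\frac nd\big)$.
\end{lemma}

\subsection*{Proof of Lemma~\ref{lem:active}}

(a) Estimate $c_G(u,v)$ by $|N(u)\cap N(v)\cap Z|/q$ for a sample $Z$. By \eqref{eq:chernoff}, there is a choice with $|Z|\le2qn$ for which the error exceeds $\xi d$ on at most $n$ pairs. Record $Z$, the neighborhoods of its vertices, and these pairs with their true values. The cost is $O(nd^{1/3}\log n)=o(nd)$.

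(b) Record the sketch. The active edges lie among the pairs with $\hat c_G\ge(\delta-\xi)d$. Each such pair has at least $\delta d/2$ common neighbors, so there are at most $nd/\delta$ of them. Choosing a subset costs $o(nd\log(n/d))$. The remaining edges number at most $(1-\mu)nd/2$, so they cost at most $(1-\mu)\frac{nd}{2}\log\frac nd+O(nd)$. \done

\subsection*{Proof of Theorem~\ref{thm:tectonic}}

Write $\Lambda=\frac{1-\rho}{2}\log\frac{\ee(1-\rho)n}{d}$. Note that $a$ is the unique maximizer of $F$ on $[\max(\kappa,\rho),1]$, and that $a<1$.

\smallskip\noindent\underline{Lower bound.} Fix $\alpha\in(a,1)$ and $p\in(\kappa/\alpha,1)$, and let $m=\lfloor\alpha d/p\rfloor$. Let $L$ be the most common number of edges of a $p$-typical graph on $m$ vertices. The bound \eqref{eq:typical} remains true for the typical graphs with $L$ edges. Fix $\lceil\rho nd/(2L)\rceil$ disjoint blocks of size $m$. They fit, since together they have $(\rho/\alpha+o(1))n$ vertices.

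Put a $p$-typical graph with $L$ edges on each block. Its edges are heavy because $p\alpha>\kappa$. Complete the union to a $d$-regular graph without adding edges inside a block. All the resulting graphs are distinct and lie in $\cT$. Apply \eqref{eq:completion} with $M=(1-\rho)nd-O(d^2)$. Since $d^2\log(n/d)=o(nd)$, we get
\[
\log|\cT|\ge nd\Big(\Lambda+\frac\rho2\,g(1/p)+\rho\,\psi(\alpha)-o(1)\Big).
\]
Letting $p\downarrow\kappa/\alpha$ and then $\alpha\downarrow a$ gives $\log|\cT|\ge nd(\Lambda+\rho F(a)-o(1))$.

\smallskip\noindent\underline{Upper bound.} By the lower bound and Lemma~\ref{lem:active}(b), all but a fraction $o(1)$ of the graphs in $\cT$ have at most $(\rho+o(1))nd/2$ active edges. Consider only these graphs, and let $X$ be the graph of heavy edges. It contains all but $o(nd)$ active edges, and hence all but $o(nd^2)$ triangles. So for some $\zeta'\to0$, all but $o(nd)$ edges of $X$ have $c_X\ge(\kappa-\zeta')d$.

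Call a pair {\em close} if $c_X\ge(\kappa-\zeta'-2\xi)d$, and write the number of close pairs as $s\rho nd/2$. Let $\omega_vd$ be the degree of $v$ in $X$, so that $\rho n\le\sum_v\omega_v\le(\rho+o(1))n$. Put
\[
\alpha=\frac{\sum_v\omega_v^2}{\sum_v\omega_v},\qquad
\nu=\frac{\sum_v\omega_v(\omega_v-\alpha)^2}{\sum_v\omega_v}.
\]
By the Cauchy--Schwarz inequality, $\rho\le\alpha\le1$. Counting the wedges of $X$ gives
\begin{equation}
\label{eq:wedges}
\sum_{\{u,v\}}c_X(u,v)=(\alpha+o(1))\frac{\rho nd^2}{2},\qquad\text{and so}\qquad 1-o(1)\le s\le\frac\alpha\kappa+o(1).
\end{equation}

The triple $(s,\alpha,\nu)$ takes $n^{O(1)}$ values. Fix one of them. To describe $X$, first record the sketches of $X$ and of $G$. The edges with $c_X\ge(\kappa-\zeta')d$ lie among the pairs with $\hat c_X\ge(\kappa-\zeta'-\xi)d$, all of which are close. They cost at most $\frac{\rho nd}{2}g(s)+o(nd)$. The other $o(nd)$ edges of $X$ lie among the $O(nd)$ pairs with $\hat c_G\ge(\kappa-\xi)d$, so they cost $o(nd)$.

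Given $X$, apply \eqref{eq:completion}, where now $M\le(1-\rho)nd$. The power series of $\psi$ shows that $\psi(\omega)+\omega^2/6$ is concave. By Jensen's inequality, $\sum_v\omega_v\psi(\omega_v)\le(\psi(\alpha)-\nu/6)\sum_v\omega_v$. So the number of graphs with the given triple is at most
\begin{equation}
\label{eq:triple}
\exp\Big(nd\Big[\Lambda+\rho\Big(\frac12g(s)+\psi(\alpha)-\frac\nu6\Big)+o(1)\Big]\Big).
\end{equation}
By \eqref{eq:wedges} we have $\alpha\ge\max(\kappa,\rho)-o(1)$ and $\frac12g(s)+\psi(\alpha)\le F(\alpha)+o(1)\le F(a)+o(1)$. This proves the formula for $\log|\cT|$.

\smallskip\noindent\underline{Structure.} Comparing \eqref{eq:triple} with the lower bound shows that whp $\alpha=a+o(1)$, $s=a/\kappa+o(1)$ and $\nu=o(1)$. Then the sum in \eqref{eq:wedges} is exhausted, up to $o(nd^2)$, by counting $(\kappa-\zeta'-2\xi)d$ for each close pair. Hence all but $o(nd)$ close pairs have $c_X=(\kappa+o(1))d$, and the pairs that are not close are the ends of $o(nd^2)$ wedges.

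So Lemma~\ref{lem:rigid} applies to $X$. Since $\nu=o(1)$, the communities of share $a+o(1)$ cover all but $o(nd)$ edges of $X$, and we discard the others. This gives (i) and (iii).

For (ii), note that the communities contain all but $o(nd)$ active edges. So all but $o(nd^2)$ triangles of $G$ lie in a single community. An edge of $G$ between two vertices of a community is active, unless it is one of the $o(d^2)$ exceptional pairs of that community. So in total $o(nd)$ such edges do not belong to the communities. There are $\Theta(n/d)$ communities. After discarding $o(n/d)$ of them, each remaining one spans $o(d^2)$ extra edges and meets $o(d^3)$ triangles that it does not contain. It contains $\Omega(d^3)$ triangles, and (ii) follows. \done

\subsection*{Proof of Theorem~\ref{thm:vertex}}

Partition $[n]$ into blocks whose sizes lie between $\sqrt\kappa\,d+2$ and $(\sqrt\kappa+o(1))d$, and make each block a clique. Every $d$-regular completion lies in $\cV$, so \eqref{eq:completion} gives the lower bound on $|\cV|$.

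Let $G\in\cV$, let $X$ be its graph of active edges, and let $\omega_vd$ be the degree of $v$ in $X$. Since $\kappa\binom d2\le t(v)\le\omega_v^2d^2/2+\delta d^2$, every vertex has $\omega_v\ge\sqrt\kappa-o(1)$. Lemma~\ref{lem:active}(b) now gives the upper bound on $|\cV|$. It also shows that whp $\sum_v\omega_v\le(\sqrt\kappa+o(1))n$, so that $\omega_v=\sqrt\kappa+o(1)$ for all but $o(n)$ vertices.

In that case $X$ has $(\kappa+o(1))nd^2/2$ wedges. It also contains all but $o(nd^2)$ triangles of $G$, so all but $o(nd^2)$ of its wedges are closed by an edge of $X$. The average of $c_X$ over the edges of $X$ is therefore $(\sqrt\kappa+o(1))d$. As $c_X(u,v)\le\omega_ud$, all but $o(nd)$ edges of $X$ have $c_X=(\sqrt\kappa+o(1))d$, and these edges close all but $o(nd^2)$ wedges.

Apply Lemma~\ref{lem:rigid} with $\sqrt\kappa$ in place of $\kappa$. The communities of share $\sqrt\kappa+o(1)$ have density $1-o(1)$ and cover all but $o(n)$ vertices. Their conductances are found as in the last paragraph of the proof of Theorem~\ref{thm:tectonic}. \done

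\section{Conclusion}
\label{sec:conclusion}

We have derived the disjoint and the overlapping block models of community structure from triangle counts alone. For degrees well above $\log n$, this supports the intuition behind triangle reweighting in \cite{TPM}. In almost every graph with the observed statistics the heavy edges form communities, and triangle conductance separates these better than edge conductance does. Theorem~\ref{thm:threshold} also marks a limit of the approach. Below the threshold, a method that outputs a partition into small clusters must typically cut a constant fraction of the triangles.

Several questions remain open. First, our graphs have nearly equal degrees and $\kappa$ is constant, so heavy-tailed degrees and $\kappa\to0$ are not covered. Second, our descriptions allow $o(nd)$ exceptional edges, and a few such edges can merge connected components. We therefore do not prove that the components returned by {\sc Tectonic} are the communities; Theorem~\ref{thm:tectonic}(iii) uses a second round of counting common neighbors. Third, we do not know whether the expansion in Theorem~\ref{thm:threshold}(ii) extends to sets of linear size. Finally, it would be interesting to find the phase diagram of $\cT$ for $d=O(\log n)$, and its analogue for larger cliques.

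\end{document}
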